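# A Short Proof of the Equilibrium Theorem for Mean-Variance Analysis of Log Returns

Claude

*Autonomous unpublished manuscript*

Dai, Jin, Kou, and Xu characterize a time-consistent mean-variance policy for log returns in a one-factor incomplete market by a quadratic backward stochastic differential equation (BSDE). We give a short, self-contained proof of their theorem, under their two moment conditions and the proviso that the objective is well defined. The proof uses neither an expansion of the variance nor the existence theory of quadratic BSDEs. One inequality, obtained by stopping a martingale, bounds the gain from all short-lived deviations at once. Two points of the original statement need qualification. First, the BSDE solution is unique among those whose exponential transform is a true martingale. Second, the equilibrium inequality holds at almost every time, and at every time where a local uniform integrability condition is met. Examples show that neither qualification can be dropped.

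*Key words:* portfolio choices, time inconsistency, incomplete markets, quadratic BSDE, verification

---

## 1. Introduction

The criterion of Markowitz [16] is time inconsistent in a dynamic market, so one looks for an equilibrium policy, which the investor has no first-order incentive to leave. Dai, Jin, Kou, and Xu [9] apply the criterion to log returns. Their main result, Theorem 3 of [9], writes an equilibrium policy as a myopic term plus a hedging term, and obtains the latter from an explicitly solvable BSDE.

Their proof passes through a general verification theorem. It expands the variance of a perturbed return up to $o(h)$, takes the limit of each coefficient, and maximizes the limit. For solvability of the BSDE it refers to Briand and Hu [4]. The expansion is delicate, because the drift of a log return is quadratic in the control and need not have a second moment. The limit is also delicate, because the hedging term is defined only almost everywhere.

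We avoid both operations. Our contribution is threefold:

(1) We bound the gain from a deviation by an expression that does not involve the deviation. The only tools are the nonnegativity of a variance and the completion of a square; see Proposition 1. The same bound covers several stocks and convex constraints whenever the corresponding BSDE has a square-integrable solution; see Section 4.

(2) We deduce the theorem of [9] directly. The BSDE is solved by one conditional expectation, and Jensen's inequality shows that the policy is admissible; see Theorem 1.

(3) We show that the words "uniquely determined" and "at any time" in [9] cannot be taken literally under its hypotheses. Theorem 1 specifies the uniqueness class and the times at which equilibrium holds, and Proposition 2 gives the counterexamples.

### 1.1. Literature Review: General Literature

The exponential transformation of a quadratic BSDE is classical (Kobylanski [14]) and is used in [9]. Our uniqueness class is that of Frei, Mocha, and Westray [10], who also show that square integrability does not ensure uniqueness. Proposition 2(i) is an instance of their observation. Our use of Jensen's inequality is an elementary form of the entropy estimates in Barrieu and El Karoui [1].

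The weight $1-\gamma H$ in our main inequality is a stopped version of the density in the dual representation of mean-variance preferences; see Maccheroni et al. [15]. The maximal inequality in Step 3 of the proof is Hopf's, and the argument for it is Garsia's [11]. The feedback form of a martingale integrand goes back to Çinlar et al. [6]. The splitting of increments in Step 4 is familiar from Gozzi and Russo [12]. We prove each of these facts in the form needed.

### 1.2. Literature Review: Dynamic Mean Variance Analysis

The notion of equilibrium is that of Björk, Khapko, and Murgoci [3]. The martingale of expected terminal payoffs, on which we rely, is already central to Basak and Chabakauri [2] and to [9]. Equilibrium conditions that hold almost everywhere in time appear in Czichowsky [7] and in Hu, Jin, and Zhou [13].

For log returns, Zhang et al. [17] find open-loop equilibria through forward-backward equations, and Dai, Dong, and Jia [8] add an entropy regularizer. Cao et al. [5] treat a utility-variance criterion by a perturbation expansion, with bounded coefficients and BMO strategies. We know of no earlier verification based on the inequality below. Table 1 compares our argument with the original one.

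**Table 1 A comparison of the two proofs**

| | Dai et al. [9] | This paper |
|---|---|---|
| Solving the BSDE | Briand and Hu [4], with an explicit formula | Explicit formula and Jensen's inequality |
| Variance of a deviation | Expanded up to $o(h)$ | One lower bound, valid for every $h$ |
| Regularity of $Z$ | Taken to be right continuous | None for almost every time; condition (8) at a given time |
| Deviations covered | Constant ones | All admissible ones, uniformly |

Section 2 sets up the problem. Section 3 states the theorem, the main inequality, and the counterexamples. Section 4 treats constraints, and Section 5 concludes. All proofs are in the Supplement.

## 2. Log Mean-Variance Criterion

### 2.1. Problem Setting

The market has a bond with interest rate $r_t$, a stock $S$, and a factor $X$, with

$$
\frac{dS_t}{S_t}=\mu_t\,dt+\sigma_t\,dB_t,\qquad dX_t=m_t\,dt+\nu_t\,dB^X_t,\qquad d\langle B,B^X\rangle_t=\rho\,dt. \tag{1}
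$$

The two Brownian motions generate the filtration $(\mathcal F_t)$, and $X_0$ is constant. The coefficients $r,\mu,m,\nu$, and $\sigma>0$ are Borel functions of $(t,X_t)$, and $\theta=(\mu-r)/\sigma$. We take the market to be well defined from every starting point $(t,x)$. That is, the factor equation has a pathwise unique strong solution, along which $r$ and $\theta^2$ are integrable in time. In particular, $X$ is Markov. The right continuity in $t$ assumed in [9] is not needed.

A strategy $\pi$ is the fraction of wealth held in the stock. With $p=\sigma\pi$, log wealth satisfies

$$
dR^\pi_t=\Big(r_t+\tfrac12\theta_t^2-\tfrac12(\theta_t-p_t)^2\Big)dt+p_t\,dB_t. \tag{2}
$$

The strategy is admissible at $t$ if it is progressively measurable and $\mathbb E_t\int_t^Tp_s^2\,ds<\infty$. For a constant $\gamma>0$, its reward is

$$
J_t(\pi)=\mathbb E_t[R^\pi_T]-\frac\gamma2\operatorname{Var}_t[R^\pi_T],
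$$

which is $-\infty$ if the variance is infinite. We compute $\mathbb E_t$ under a regular conditional law given $\mathcal F_t$, so exceptional null sets do not depend on the strategy. We write $\mathbb E_{t,x}$ for expectation in the market started from $X_t=x$.

DEFINITION 1. An admissible policy $\hat\pi$ satisfies the *equilibrium inequality* at $t$ if

$$
\liminf_{h\downarrow0}\frac{J_t(\hat\pi)-J_t(\pi^{h,v})}{h}\ge0 \tag{3}
$$

for every admissible perturbation $\pi^{h,v}$ that equals a constant $v$ on $[t,t+h)$ and equals $\hat\pi$ afterwards.

We shall prove more than (3). The policies below do not depend on wealth. For such a policy, define the largest gain from a deviation of length $h$ by

$$
\Gamma(t,h)=\sup\big\{J_t(\pi)-J_t(\hat\pi):\ \pi\text{ admissible},\ \pi=\hat\pi\text{ on }[t+h,T]\big\}. \tag{4}
$$

If $\Gamma(t,h)=o(h)$, then (3) holds for every $v$ and every level of wealth.

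### 2.2. The BSDE and the Assumptions

Put $k=\gamma/(1+\gamma)$ and $c=k^2\rho^2$. The BSDE of [9] is

$$
dY_t=-g(t,Z_t)\,dt+Z_t\,dB^X_t,\qquad Y_T=0,\qquad g(t,z)=r_t+\frac{\theta_t^2}{2}-\frac{k^2}{2}(\theta_t+\rho z)^2. \tag{5}
$$

A solution consists of a continuous adapted $Y$ and a progressively measurable $Z$ with $\int_0^TZ_t^2\,dt<\infty$ almost surely. Define

$$
\xi_t=\int_0^t\Big(r_s+\frac{\theta_s^2}2\Big)ds+\int_0^t\frac{\theta_s}{\rho}\,dB^X_s\quad\text{if }\rho\ne0,\qquad \xi_t=\int_0^tg(s,0)\,ds\quad\text{if }\rho=0.
$$

We call a solution *proper* if $e^{-c(Y+\xi)}$ is a martingale. When $\rho=0$, we ask instead that $Y+\xi$ be a martingale.

**Assumption A:** $\mathbb E\int_0^T\theta_t^2\,dt<\infty$ and $\mathbb E\big|\int_0^Tr_t\,dt\big|<\infty$. In addition, $\mathbb Ee^{-c\xi_T}<\infty$ if $\rho\neq0$, and $\operatorname{Var}\xi_T<\infty$ if $\rho=0$.

The condition on $\theta$ and the exponential moment are the two hypotheses of [9]. The other conditions only say that the objective is defined. By (2), an admissible strategy has an integrable log return exactly when $\int_0^Tr_t\,dt$ is integrable. When $\rho=0$, the exponential moment has no meaning. The policy of [9] then has log return $\xi_T+(1+\gamma)^{-1}\int_0^T\theta_t\,dB_t$, so its reward is finite exactly when $\operatorname{Var}\xi_T<\infty$.

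## 3. Portfolio Choices for Incomplete Markets

### 3.1. A General Theorem

With a solution $(Y,Z)$ of (5) we associate the policy

$$
\hat\pi_t=\frac{\mu_t-r_t}{(1+\gamma)\sigma_t^2}-\frac{\rho\gamma Z_t}{(1+\gamma)\sigma_t}, \tag{6}
$$

and the processes

$$
\hat p=\sigma\hat\pi,\qquad N=R^{\hat\pi}+Y,\qquad n=\hat p^2+2\rho\hat pZ+Z^2. \tag{7}
$$

The local uniform integrability condition at time $t$ is

$$
\lim_{K\to\infty}\ \limsup_{h\downarrow0}\ \frac1h\,\mathbb E_t\int_t^{t+h}(n_s-K)^+ds=0. \tag{8}
$$

**THEOREM 1.** *Under Assumption A, the following statements hold.*

*(i) The BSDE (5) has exactly one proper solution $(Y,Z)$. It satisfies $\mathbb E\int_0^TZ_t^2\,dt<\infty$, and $Z_t=z(t,X_t)$ almost everywhere for a Borel function $z$. Thus (6) is an admissible feedback policy. At every $t<T$, almost surely on the event (8), we have $\Gamma(t,h)=o(h)$, and hence the equilibrium inequality. For almost every $t$, the event (8) has probability one.*

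*(ii) Let $\rho\ne0$. Then $Y$ is the largest solution of (5), and $Y_t=f(t,X_t)=\mathbb E_t[R^{\hat\pi}_T-R^{\hat\pi}_t]$, where*

$$
f(t,x)=-\frac{(1+\gamma)^2}{\gamma^2\rho^2}\ln\mathbb E_{t,x}\Big[e^{-\frac{\gamma^2\rho^2}{(1+\gamma)^2}\left(\int_t^T(r_s+\theta_s^2/2)\,ds+\int_t^T(\theta_s/\rho)\,dB^X_s\right)}\Big]. \tag{9}
$$

*If $f$ is differentiable in $x$, then $Z_t=\nu(t,X_t)f_x(t,X_t)$ almost everywhere. If $f$ is $C^{1,2}$, then*

$$
f_t+mf_x+\tfrac12\nu^2f_{xx}+g(t,\nu f_x)=0,\qquad f(T,\cdot)=0. \tag{10}
$$

*The differential equation holds at $(t,X_t)$ almost everywhere. It also holds at every point $(t,x)$ where $m,\nu,r,\theta$ are continuous as $s\downarrow t$ and $x'\to x$.*

Here "almost everywhere" refers to $dt\otimes d\mathbb P$. Part (ii) identifies the expected annual return as $f(t,X_t)/(T-t)$. Some continuity is needed for the pointwise form of (10): when $X$ is a Brownian motion, altering $r$ at one value of $x$ changes $g$ but not $f$.

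Condition (8) holds whenever the limit in the proof of [9] can be taken term by term. Indeed, suppose that $n$ is right continuous at $t$ and that $h^{-1}\mathbb E_t\int_t^{t+h}n_s\,ds\to n_t$. By Scheffé's lemma, the inner limit in (8) is then $(n_t-K)^+$.

### 3.2. The Main Inequality

The equilibrium property comes from the following estimate.

PROPOSITION 1. *Let $(Y,Z)$ be any solution of (5) with $\mathbb E\int_0^T(\theta_t^2+Z_t^2)\,dt<\infty$. Then $\hat\pi$ is admissible and $Y_t=\mathbb E_t[R^{\hat\pi}_T-R^{\hat\pi}_t]$. For $0<\varepsilon\le\frac12$ and $0<h\le T-t$, let*

$$
\tau=(t+h)\wedge\inf\{s\ge t:\gamma|N_s-N_t|\ge\varepsilon\}.
$$

*Then, with $C=2\gamma^2+\gamma/2$,*

$$
\Gamma(t,h)\le C\,\mathbb E_t\int_t^{t+h}n_s\big(\varepsilon^2+\mathbf 1_{\{s>\tau\}}\big)\,ds. \tag{11}
$$

*Consequently, $\Gamma(t,h)=o(h)$ wherever (8) holds.*

The process $N$ is the investor's forecast of terminal log wealth. By (11), a deviation can gain at first order only on paths where this forecast moves appreciably within a very short time. Condition (8) says that such paths carry a negligible part of the variance.

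Since $(n-K)^+\le n^2/K$, condition (8) holds if $\mathbb E_t[\theta_s^4+Z_s^4]$ is bounded for $s$ near $t$. This is the case for the explicit stochastic volatility and Gaussian solutions in [9], where $\theta^2+Z^2$ is bounded by a polynomial in $X$. For those solutions, Proposition 1 gives equilibrium at every time and state.

### 3.3. Two Counterexamples

PROPOSITION 2. *Let $\gamma>0$ and $\rho\neq0$.*

*(i) If $r=\theta=0$, then (5) has two distinct solutions with $\mathbb E\big[\sup_tY_t^2+\int_0^TZ_t^2\,dt\big]<\infty$.*

*(ii) There is a market satisfying Assumption A, with all coefficients right continuous in $t$, in which the policy of Theorem 1 violates (3) at $t=0$.*

Thus the uniqueness claim of [9] fails in the usual square-integrable class, and its hypotheses do not give equilibrium at every time. Theorem 1 is the statement of [9] with these two points corrected.

## 4. Extension to Portfolio Constraints

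Let $B$ and $B^X$ be standard vector Brownian motions with cross-correlation matrix $\rho$. Let $\sigma$ be invertible, and put $\theta=\sigma^{-1}(\mu-r\mathbf 1)$. Require $p=\sigma^\top\pi$ to lie in a closed convex set $\mathcal C_t$, and restrict the supremum in (4) accordingly.

PROPOSITION 3. *Suppose that $\hat p_t$ minimizes $|p-\theta_t|^2+\gamma|p+\rho Z_t|^2$ over $\mathcal C_t$, where $(Y,Z)$ solves*

$$
dY_t=-\Big(r_t+\tfrac12|\theta_t|^2-\tfrac12|\theta_t-\hat p_t|^2\Big)dt+Z_t^\top dB^X_t,\qquad Y_T=0.
$$

*If $\theta$, $Z$, and $\hat p$ are progressively measurable and square integrable, then the conclusions of Proposition 1 hold with $\hat\pi=(\sigma^\top)^{-1}\hat p$ and $n=|\hat p|^2+2\hat p^\top\rho Z+|Z|^2$.*

This is the counterpart of the general verification theorem in the supplement of [9], which also assumes that the BSDE has a solution.

## 5. Conclusion

Verifying an equilibrium requires only a lower bound on the variance of a deviating strategy, and a stopped martingale supplies one. Together with the explicit solution of the BSDE, this proves the theorem of [9], with the uniqueness class and the exceptional times made precise. We have not addressed the solvability of the constrained BSDE under comparably weak assumptions.

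## Supplement

## A. Proofs of the Theorem and Propositions

### A.1. Proof of Proposition 1

Admissibility is clear from (6). Put $q=\gamma(\hat p+\rho Z)$. Formula (6) gives $q=\theta-\hat p=k(\theta+\rho Z)$, so the drift of $R^{\hat\pi}$ in (2) is $g(t,Z_t)$. Therefore

$$
dN=\hat p\,dB+Z\,dB^X,\qquad d\langle N\rangle=n\,ds,\qquad \gamma\,d\langle N,B\rangle=q\,ds,\qquad q^2\le\gamma^2n.
$$

Since $N_T=R^{\hat\pi}_T$, the reward $J_t(\hat\pi)$ is finite and $Y_t=\mathbb E_t[R^{\hat\pi}_T-R^{\hat\pi}_t]$.

Take $\pi$ as in (4) and let $\delta=\sigma\pi-\hat p$. By (2),

$$
D:=R^\pi_T-R^{\hat\pi}_T=\int_t^{t+h}\Big(q_s\delta_s-\tfrac12\delta_s^2\Big)ds+\int_t^{t+h}\delta_s\,dB_s. \tag{12}
$$

This variable is integrable and $\mathcal F_{t+h}$-measurable. We may assume $\mathbb E_tD^2<\infty$, since otherwise $J_t(\pi)=-\infty$.

Let $H=N_\tau-N_t$ and $U=N_{t+h}-N_\tau$. Because $\operatorname{Var}_t(U+D)\ge0$,

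$$
\operatorname{Var}_tR^\pi_T-\operatorname{Var}_tR^{\hat\pi}_T=2\mathbb E_t[HD]+2\operatorname{Cov}_t(U,D)+\operatorname{Var}_tD\ \ge\ 2\mathbb E_t[HD]-\mathbb E_tU^2.
$$

Itô's isometry gives $\gamma\,\mathbb E_t\big[H\int_t^{t+h}\delta_s\,dB_s\big]=\mathbb E_t\int_t^\tau q_s\delta_s\,ds$. Hence

$$
\begin{aligned}
J_t(\pi)-J_t(\hat\pi)&\le\mathbb E_t[(1-\gamma H)D]+\frac\gamma2\mathbb E_tU^2\\
&=\mathbb E_t\int_t^{t+h}\Big[(\mathbf 1_{\{s>\tau\}}-\gamma H)\,q_s\delta_s-\frac{1-\gamma H}2\,\delta_s^2+\frac\gamma2\,n_s\mathbf 1_{\{s>\tau\}}\Big]ds.
\end{aligned} \tag{13}
$$

Now $|\gamma H|\le\varepsilon\le\frac12$, and $b\delta-\delta^2/4\le b^2$ for all real $b$. So the first two terms in the bracket sum to at most

$$
q_s^2(\mathbf 1_{\{s>\tau\}}+\varepsilon)^2\le\gamma^2n_s(\varepsilon^2+2\cdot\mathbf 1_{\{s>\tau\}}).
$$

This proves (11).

Finally, $n\le K+(n-K)^+$, so (11) yields

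$$
\frac{\Gamma(t,h)}{Ch}\le K\big(\varepsilon^2+\mathbb P_t(\tau<t+h)\big)+\frac2h\,\mathbb E_t\int_t^{t+h}(n_s-K)^+ds.
$$

Since $N$ is continuous, $\mathbb P_t(\tau<t+h)\to0$ as $h\downarrow0$. Let $h\downarrow0$, then $\varepsilon\downarrow0$, then $K\to\infty$. $\square$

### A.2. Proof of Theorem 1

Step 1 and Proposition 1 give the solution, its explicit formula, and the equilibrium property under (8). Steps 2 to 4 supply the feedback form, the almost everywhere validity of (8), and the differential formulas.

**Step 1. The BSDE.** If $\rho=0$, a proper solution must be $Y_t=\mathbb E_t\xi_T-\xi_t$. Martingale representation in the filtration of $B^X$ provides a square-integrable $Z$.

Let $\rho\neq0$. For any Itô process $dY=b\,dt+Z\,dB^X$, put $\zeta=Z+\theta/\rho$ and $\Lambda=e^{-c(Y+\xi)}$. Itô's formula gives

$$
d\Lambda_t/\Lambda_t=-c\big(b_t+g(t,Z_t)\big)dt-c\zeta_t\,dB^X_t. \tag{14}
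$$

Thus solutions of (5) correspond to positive local martingales $\Lambda$ that are driven by $B^X$ and end at $e^{-c\xi_T}$.

Exactly one of these is a martingale, namely $\Lambda_t=\mathbb E_te^{-c\xi_T}$. It is driven by $B^X$ by martingale representation, since $\xi_T$ is a functional of $B^X$. Any other is a supermartingale and therefore lies above it. So the proper solution exists, is unique, and is the largest solution. By the Markov property,

$$
Y_t=-c^{-1}\ln\mathbb E_te^{-c(\xi_T-\xi_t)}=f(t,X_t).
$$

Let $\eta\le T$ be a stopping time with $\int_0^\eta\zeta_s^2\,ds$ bounded. Jensen's inequality gives $\ln\Lambda_\eta\ge-c\,\mathbb E[\xi_T\mid\mathcal F_\eta]$, so by (14),

$$
\frac{c^2}2\,\mathbb E\int_0^\eta\zeta_s^2\,ds=\ln\Lambda_0-\mathbb E\ln\Lambda_\eta\le\ln\Lambda_0+c\,\mathbb E\xi_T<\infty. \tag{15}
$$

Letting $\eta\uparrow T$ shows that $\zeta$, and hence $Z$, is square integrable. Proposition 1 now applies.

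**Step 2. The feedback form.** For every $\rho$, Step 1 shows that $Y_s$ is a function of $(s,X_s)$. For almost every $t$, almost surely,

$$
Z_t=\lim_{j\to\infty}j\big(\langle Y,B^X\rangle_{t+1/j}-\langle Y,B^X\rangle_t\big).
$$

The right side depends only on $X$ and the increments of $B^X$ from time $t$ on. The Markov property gives $Z_t=\mathbb E_tZ_t=\mathbb E[Z_t\mid X_t]$. Take for $z(t,X_t)$ the conditional expectation of $Z$ given $(t,X_t)$ under $dt\otimes d\mathbb P$.

**Step 3. Condition (8) holds almost everywhere.** For a Borel function $\varphi\ge0$ that vanishes for $t\ge T$, write

$$
\|\varphi\|=\mathbb E\int_0^T\varphi(t,X_t)\,dt,\qquad I_h(t,x)=\mathbb E_{t,x}\int_t^{t+h}\varphi(s,X_s)\,ds,\qquad \varphi^*=\sup_{h>0}\frac{I_h}h.
$$

We claim that, for $\lambda>0$ and $\|\varphi\|<\infty$,

$$
\lambda\,\|\mathbf 1_{\{\varphi^*>\lambda\}}\|\le\|\varphi\|. \tag{16}
$$

Fix $a=2^{-i}$ and let $F=\sup_{j\ge0}(I_{ja}-\lambda ja)$. Then $0\le F\le I_T$, so $\|F\|<\infty$. Where $F>0$, the supremum may be taken over $j\ge1$. The Markov property therefore gives, at every $(t,x)$,

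$$
F+\lambda a\mathbf 1_{\{F>0\}}\le I_a+\mathbb E_{t,x}F(t+a,X_{t+a}).
$$

Applying $\|\cdot\|$ yields $\|F\|+\lambda a\|\mathbf 1_{\{F>0\}}\|\le a\|\varphi\|+\|F\|$. As $i\to\infty$, the sets $\{F>0\}$ increase to $\{\varphi^*>\lambda\}$, which proves (16).

By Step 2, $n$ is a function of $(t,X_t)$, and $\|n\|<\infty$. Apply (16) to $\varphi_K=(n-K)^+$. Since $\|\varphi_K\|\to0$, the decreasing family $\varphi_K^*(t,X_t)$ tends to zero almost everywhere. This implies (8) and completes part (i).

**Step 4. The derivative and the PDE.** If $f$ is $C^{1,2}$, apply Itô's formula to $Y_t=f(t,X_t)$ and compare with (5). This gives $Z=\nu f_x$ and (10) at $(t,X_t)$ almost everywhere. The construction of $(Y,Z)$ in Step 1 can be started from any $(t,x)$, because $f(t,x)$ is finite. So (10) holds along a sequence $(s,X_s)\to(t,x)$ with $s\downarrow t$, and hence at $(t,x)$ under the stated continuity.

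It remains to prove $Z=\nu f_x$ when $f$ is merely differentiable in $x$. Fix $t>0$ that is almost surely a Lebesgue point of the drifts of $X$ and $Y$, and an $L^2$ Lebesgue point of $\nu$ and $Z$. Almost every $t$ qualifies. Let $G_h=h^{-1/2}(B^X_t-B^X_{t-h})$. Then, in probability,

$$
h^{-1/2}(X_t-X_{t-h})-\nu_tG_h\to0,\qquad h^{-1/2}(Y_t-Y_{t-h})-Z_tG_h\to0. \tag{17}
$$

To see this, recall that in a Brownian filtration every $\mathcal F_t$-measurable variable is a limit in probability of $\mathcal F_{t-h}$-measurable ones. Replace $\nu_t$ and $Z_t$ by such approximations. Each error in (17) is then a drift term of order $\sqrt h$ plus a stochastic integral whose quadratic variation tends to zero in probability.

Differentiability gives

$$
Y_t-Y_{t-h}=f_x(t,X_t)(X_t-X_{t-h})+o(|X_t-X_{t-h}|)+\sqrt h\,\beta_h,
$$

where $\beta_h=h^{-1/2}\big(f(t,X_{t-h})-Y_{t-h}\big)$ is $\mathcal F_{t-h}$-measurable. Put $w=Z_t-\nu_tf_x(t,X_t)$, and choose $\mathcal F_{t-h}$-measurable $w_h\to w$ in probability. By (17), $w_hG_h-\beta_h\to0$ in probability. Since $G_h$ is standard normal and independent of $\mathcal F_{t-h}$,

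$$
\mathbb Ee^{-w_h^2/2}\ge\big|\mathbb Ee^{\mathrm i(w_hG_h-\beta_h)}\big|\to1.
$$

Hence $w=0$ almost surely. $\square$

### A.3. Proof of Proposition 2

(i) One solution is $(0,0)$. Let $M_t=1+\int_0^t(T-s)^{-1/2}dB^X_s$, stopped at its first zero, which occurs before $T$ almost surely. Then $\Lambda=1+M$ is a positive local martingale with $\Lambda_T=1$. By (14), $Y=-c^{-1}\ln\Lambda$ gives another solution, with $Y_0\ne0$.

Since $\ln\Lambda\ge0$, the equality in (15) shows that $Z$ is square integrable. Since $\mathbb P(\sup_tM_t>x)\le1/x$, the variable $\sup_t|Y_t|$ has all moments.

(ii) Take $T=1$, $X_0=0$, $r=0$, $\sigma=1$, and a constant $A>0$. Put $t_j=4^{-j}$ for $j\ge1$. On the block $[t_j,4t_j)$, set

$$
\begin{aligned}
\nu(t,x)&=(t_j-|x|)^+&&\text{for }t_j\le t<2t_j,\\
\theta(t,x)&=\sqrt{A/t_j}\;\mathbf 1_{E_j}(x)&&\text{for }2t_j\le t<3t_j,\\
m(t,x)&=-\frac{x}{4t_j-t}\,\mathbf 1_{\{|x|\le t_j\}}&&\text{for }3t_j\le t<4t_j.
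\end{aligned}
$$

All other values of $\nu,\theta,m$ are zero. A path outside $[-t_j,t_j]$ does not move during the block, and a path inside ends the block at zero. So the factor equation is pathwise unique, and $X$ starts every block at zero.

The law of $X_{2t_j}$ is symmetric and atomless. We may therefore choose $E_j\subset(0,t_j)$ with $\mathbb P(X_{2t_j}\in E_j)=t_j$. These events are independent, and every coefficient is right continuous in $t$, including at $t=0$.

Given $X$, the integral $\int\theta\,dB^X$ is Gaussian. Integrating it out gives

$$
e^{-cY_t}=\mathbb E_te^{-c(\xi_1-\xi_t)}=\mathbb E_t\exp\Big(-\kappa\int_t^1\theta_s^2\,ds\Big),\qquad \kappa=\frac{c(1-k^2)}2>0.
$$

Together with $\mathbb E\int_0^1\theta_s^2\,ds=A/3$, this verifies Assumption A. For $h=4t_j$, the variable $Y_h$ is deterministic, and

$$
Y_0-Y_h=-\frac1c\sum_{i\ge j}\ln\big(1-t_i+t_ie^{-\kappa A}\big)\le\frac{2h}{3c}.
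$$

On the middle third of each block, $Y$ has finite variation, so $Z=0$ and $n=\theta^2/(1+\gamma)^2$ there. Consequently, the increment

$$
R^{\hat\pi}_h-R^{\hat\pi}_0=(N_h-N_0)+(Y_0-Y_h)
$$

has mean at most $2h/(3c)$ and variance at least $Ah/(3(1+\gamma)^2)$. It is uncorrelated with $R^{\hat\pi}_1-R^{\hat\pi}_h=N_1-N_h+Y_h$. The perturbation $v=0$ removes exactly this increment, so

$$
J_0(\pi^{h,0})-J_0(\hat\pi)\ge\frac h3\Big(\frac{\gamma A}{2(1+\gamma)^2}-\frac2c\Big).
$$

For large $A$, this contradicts (3) along $h=4t_j$. $\square$

### A.4. Proof of Proposition 3

Follow A.1 with $q=\gamma(\hat p+\rho Z)$. The BSDE again cancels the drift of $N$, and $|q|^2\le\gamma^2n$ because $|\rho Z|\le|Z|$.

For any feasible deviation $\delta$, the first-order condition for the minimum over $\mathcal C_s$ gives $\delta^\top(\theta-\hat p)\le\delta^\top q$. The drift in (12) is therefore at most $q^\top\delta-\frac12|\delta|^2$. In (13) this drift is multiplied by $1-\gamma H>0$, so the equality there becomes an inequality in the required direction. The rest of A.1 is unchanged. $\square$
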